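\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MY}{\mathcal{Y}}
\newcommand{\MQ}{\mathcal{Q}}
\newcommand{\MD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Sim}{Sim}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\title{On the Power of Anonymous Noise}
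\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffled model of differential privacy, extra messages reduce the error of frequency estimation from polynomial to polylogarithmic. In several protocols that achieve this, only one message depends on the user's input, and the others form a \emph{blanket} of noise. We ask how much of the power of multiple messages can be obtained in this way. The answer turns on whether the noise messages are independent of one another.

\medskip\noindent
For one data message and any number of \emph{independent} noise messages per user, we prove:
\begin{itemize}
\item A characterization of the error of every family of counting queries on a domain no larger than the number of users. The optimal error is $\tilde\Theta(\sqrt{\kappa})$, where $\kappa$ is the smallest crossing number of a spanning path of the domain. For range counting on a $d$-dimensional grid with $B$ points, this is $\tilde\Theta(B^{1/2-1/(2d)})$.
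\item A nearly tight lower bound of $\Omega(B/\log B)$ users for selection among $B$ candidates. Up to a logarithmic factor, the single-message bound of Ghazi, Golowich, Kumar, Pagh and Velingker thus survives an unlimited amount of noise.
\end{itemize}

\noindent
For noise messages that are correlated in \emph{pairs}, we show:
\begin{itemize}
\item Both lower bounds fail. Range counting has polylogarithmic error with polynomial communication. With unbounded communication, the simulation of the central model by shuffling needs only one data message.
\end{itemize}
The lower bounds come from a negative dependence property of the analyzer's posterior distribution.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} limits what the result of a computation can disclose about any one participant. Its cost in accuracy depends on whom the participants trust. In the \emph{central} model they hand their data to a curator, and many statistics can be released with very little noise. In the \emph{local} model they trust no one, and even a count of $n$ bits has error of order $\sqrt n$. The \emph{shuffled} model~\cite{BEM17,CSU19,EFM19} lies between the two: users send randomized messages through an anonymous channel, and only the resulting multiset has to be private.

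Ghazi, Golowich, Kumar, Pagh and Velingker~\cite{GGKPV} showed that the number of messages matters greatly in this model. With one message per user, frequency estimation on a domain of size $B$ has error $\tilde\Theta(\min(n^{1/4},\sqrt B))$, and selection among $B$ candidates takes $\Omega(B)$ users. With several messages, the first problem has polylogarithmic error, and the second can be solved with $\tilde O(\sqrt B)$ users~\cite{CSU19}.

\paragraph{Blanket Protocols.}
The private-coin protocol of~\cite{GGKPV} for frequency estimation has a special form. A user sends one \emph{data message}, which encodes her input, along with some messages that do not depend on her input at all. Borrowing a term of Balle et al.~\cite{BBGN19}, we call the latter her \emph{blanket}. In that protocol the blanket messages are also independent of one another. The same holds for the histogram protocols of Balcer and Cheu~\cite{BC20}, Cheu and Zhilyaev~\cite{CZ22}, and Luo, Wang and Yi~\cite{LWY22}.

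This design is attractive because the blanket can be prepared before the data exists, or supplied by parties that hold no data. It also suggests a question. Noise alone removes the single-message barrier for frequency estimation. \emph{Which other barriers can it remove, and when do the extra messages have to know the data?}

\subsection{Results}

We call a blanket \emph{independent} if its messages are mutually independent, and \emph{paired} if it consists of mutually independent pairs of messages. Different messages or pairs may have different distributions, and there is no limit on their number or length. As in~\cite{GGKPV}, all users run the same randomizer. In this introduction $\ep\le1$ is a constant and $\delta$ is a sufficiently small inverse polynomial. Tildes hide factors polylogarithmic in $n$, $B$ and the number of queries. Table~\ref{tab:results} gives a summary.

\paragraph{Independent Blankets for Counting Queries.}
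Let $\MQ$ be a family of counting queries $q:[B]\to\{0,1\}$. Arrange $[B]$ along a path, and count the edges of the path on whose endpoints $q$ differs. The \emph{crossing number} $\kappa(\MQ)$ is the maximum of this count over $q\in\MQ$, for the best path. This parameter was introduced for geometric range searching~\cite{Wel88,CW89}.

\begin{theorem}[Informal version of Theorems~\ref{thm:count-lb} \& \ref{thm:count-ub}]\label{thm:i1}
For every family $\MQ$ of counting queries on a domain of size $B\le n$, the optimal error of a private protocol with an independent blanket is $\tilde\Theta(\sqrt{\kappa(\MQ)})$.
\end{theorem}

Frequency queries have $\kappa\le2$, which accounts for the success of blankets on histograms. The main content of the theorem is the lower bound. It holds for all encodings of the data, all noise distributions and all analyzers.

\paragraph{Independent Blankets for Selection.}
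In the selection problem, user $i$ holds $x_i\in\{0,1\}^B$. The analyzer must name a coordinate $j$ such that $\sum_i x_{i,j}$ is within $n/10$ of the largest coordinate sum.

\begin{theorem}[Informal version of Theorem~\ref{thm:sel}]\label{thm:i2}
A private protocol with an independent blanket needs $\Omega(B/\log B)$ users to solve selection.
\end{theorem}

Since $O(B\log B)$ users suffice even in the local model (see~\cite{Ull18}), independent noise gains at most logarithmic factors. Earlier lower bounds for multi-message protocols either decay as $B/m$ with the number $m$ of messages~\cite{CGKM21}, or give $\Omega(\sqrt B)$ under an additional robustness assumption~\cite{CU21}.

\paragraph{Paired Blankets.}
One might expect the single data message to be the cause of these lower bounds. In fact, both disappear once a noise message may be correlated with one other noise message.

\begin{theorem}[Informal version of Theorems~\ref{thm:pair-count} \& \ref{thm:pair-all}]\label{thm:i3}
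With a paired blanket of polynomial size, range counting in any fixed dimension has error $\tilde O(1)$. With a paired blanket of unbounded size, every order-invariant central mechanism can be simulated. In particular, $O(\log B)$ users suffice for selection.
\end{theorem}

That shuffling can simulate the central model at all is a theorem of Bitansky, Erabelli, Garg and Ishai~\cite{BEGI25}. What Theorem~\ref{thm:i3} adds is that one data message and input-independent pairs are enough. The simulation is only a feasibility result: for selection with so few users, a blanket of any kind needs $2^{\Omega(B/\log B)}$ messages (Proposition~\ref{prop:size}).

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
& \textbf{Independent blanket} & \textbf{Paired blanket}\\
\hline\hline
Frequencies, one item per user (error) & $\tilde O(1)$ \cite{GGKPV} & $\tilde O(1)$ \cite{GGKPV}\\
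\hline
Frequencies, two items per user (error) & $\Omega(\min(n^{1/4},\sqrt B))$ & $\tilde O(1)$\\
\hline
Range counting in $d$ dimensions, $B\le n$ (error) & $\tilde\Theta(B^{1/2-1/(2d)})$ & $\tilde O(1)$\\
\hline
Any counting queries, $B\le n$ (error) & $\tilde\Theta(\sqrt\kappa)$ & as in the central model\\
\hline
Selection (number of users) & $\tilde\Theta(B)$ & $O(\log B)$\\
\hline
\end{tabular}
\caption{Protocols with one data message per user and unrestricted communication. The dimension $d$ is fixed.}
\label{tab:results}
\end{table}

\subsection{Overview of Lower Bounds}

The single-message bounds of~\cite{GGKPV} begin by showing that the randomizer is locally private with parameter $\ep+\ln n$. No such statement holds here. Given enough noise, the data message can be the input itself. We therefore leave the randomizer alone and study what the analyzer believes after seeing the messages.

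\paragraph{Negative Dependence.}
Draw the inputs independently from a prior. To explain its view, the analyzer must match each independent source of noise to one of the messages it received. The unmatched messages are the data. Weighted counts of matchings have stable generating polynomials~\cite{HL72,COSW04}, so the posterior on the set of data messages is negatively correlated. This is the only place where independence of the blanket is used.

\paragraph{From Covariances to Cuts.}
It follows that the posterior covariance matrix of the input histogram has nonpositive off-diagonal entries. Its rows sum to zero, so it is the Laplacian of a weighted graph on the domain, and the posterior variance of a counting query is the weight of a cut. If the prior is spread over somewhat more points than there are random inputs, privacy forces this graph to have constant average degree. Accuracy forces every query to cut little weight. Hence some two points are rarely separated by the queries, and Welzl's reweighting argument~\cite{Wel88} turns this into a path with low crossing number.

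\paragraph{Lower Bound for Selection.}
Let $\nu_t$ be the posterior mean of the input histogram when $t$ uniformly random users have sent their data messages into the blanket. Negative correlation implies that $\nu_t\ge\nu_{t-1}$ pointwise: a new message never makes the analyzer withdraw belief in any input. So $\nu_t-\nu_{t-1}$ is a probability distribution on the cube, and privacy bounds its density by a polynomial. We apply the Level-1 inequality, which~\cite{GGKPV} applied to the posterior of a single message, to these increments. We then keep adding imaginary users until $t=nB$, when almost nothing about the first user is left. Summing the information lost at each step shows that the posterior mean of one user's input, written in $\pm1$ form, has expected squared length $O(\log(nB)/n)$. A hybrid argument in the style of Cheu and Ullman~\cite{CU21} finishes the proof.

\subsection{Overview of Protocols}

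For the upper bound in Theorem~\ref{thm:i1}, we build a binary tree over the best path and let messages be nodes of the tree. A noise message chooses between a node and its parent. It therefore perturbs exactly one subtree count, and the analyzer's view is equivalent to the output of the tree mechanism~\cite{DNPR10,CSS11}.

For paired blankets, messages are elements of an abelian group. A noise pair chooses between $(a,b)$ and $(c,d)$, where $a+b=c+d$. Such pairs add a known constant to the sum of the messages, and enough of them hide everything except that sum. Negative dependence is lost: if the analyzer decides that $a$ was data, then $b$ may have to be data too.

\subsection{Applications}

The lower bounds below are proved in Corollary~\ref{cor:apps}.

\paragraph{Range Counting.}
Boxes in a $d$-dimensional grid with $B$ points have $\kappa\le 2B^{1-1/d}$, by the lexicographic order. For $B\le n$ we obtain optimal error $\tilde\Theta(B^{1/2-1/(2d)})$. So an independent blanket gives polylogarithmic error on the line, but error $\tilde\Theta(B^{1/4})$ in the plane. The range counting protocols of~\cite{GGKPV} avoid this by sending polylogarithmically many data messages.

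\paragraph{Users with Two Items.}
If each user holds two elements of $[B]$, frequency estimation with an independent blanket has error $\Omega(\min(n^{1/4},\sqrt B))$. The barrier that the blanket removed for one item returns with the second.

\paragraph{Halfspaces.}
Any $B$ points in $\mathbb R^d$, for fixed $d\ge2$, have $\kappa=O(B^{1-1/d})$ with respect to halfspaces~\cite{CW89}. An independent blanket therefore attains error $\tilde O(B^{1/2-1/(2d)})$. For worst-case point sets this exponent is optimal even in the central model~\cite{MN12}.

\subsection{Related Work}

\paragraph{Multi-Message Lower Bounds.}
Chen et al.~\cite{CGKM21} introduced dominated protocols and used them to prove the $\Omega(B/m)$ bound for selection. Asi et al.~\cite{AFN24} proved that optimal unbiased vector summation needs many messages. These results charge for every message, whether or not it depends on the input. An adaptation of the domination argument gives Theorem~\ref{thm:i2} for blankets of polynomial size (Proposition~\ref{prop:size}). By Theorem~\ref{thm:i3}, no argument that ignores correlations in the noise can give Theorem~\ref{thm:i2} in general, or Theorem~\ref{thm:i1} even for blankets of polynomial size. Bounds of $\Omega(\sqrt B)$ for selection without a limit on communication are known for robust protocols~\cite{CU21} and for adaptive Gaussian aggregation~\cite{AFN26}.

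\paragraph{Correlated Noise and Secure Computation.}
Secure summation over an anonymous channel goes back to Ishai et al.~\cite{IKOS06}, who split each input into shares. The closest precedent for our paired blankets is the protocol of Ghazi et al.~\cite{GKMPS21}, which sums integers using one data message and small bundles of noise that add up to zero. Additive randomized encodings, which reduce secure computation to secure summation, were introduced by Halevi et al.~\cite{HIKR23}. They were constructed for all functions, with statistical security, in~\cite{BEGI25}. We know of no earlier separation between independent and correlated blankets.

\subsection{Organization}

Section~\ref{sec:prelim} defines the model. The lower bounds are in Section~\ref{sec:lb}, and the matching protocol for counting queries is in Section~\ref{sec:tree}. Section~\ref{sec:pair} treats paired blankets, and Section~\ref{sec:open} lists open problems. Appendix~\ref{app:are} constructs the encoding used in Section~\ref{sec:pair}.

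\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[B]=\{1,\dots,B\}$ and $[a]_+=\max(a,0)$. The logarithm $\log$ has base 2, and $\|\cdot\|$ is the Euclidean norm. Two random variables are \emph{$\eta$-close} if their total variation distance is at most $\eta$. Input and message sets are finite, and $n,B\ge2$.

\subsection{Differential Privacy}

An algorithm $\MM$ on $\MX^n$ is \emph{$(\ep,\delta)$-DP} if $\p[\MM(X)\in A]\le e^\ep\,\p[\MM(X')\in A]+\delta$ for all events $A$ and all datasets $X,X'$ that differ in one entry. Post-processing preserves this property. If an algorithm is $\eta$-close on every dataset to an $(\ep,\delta)$-DP algorithm, then it is $(\ep,\delta+(1+e^\ep)\eta)$-DP.

\begin{fact}[Binomial noise; {\cite[Sections 4.3--4.4]{GGKPV}}]\label{fact:bin}
There is an absolute constant $C$ with the following property. Let $\ep,\delta\in(0,1]$, and let $f:\MX^n\to\Z^D$ have $\ell_\infty$-sensitivity at most $1$ and $\ell_1$-sensitivity at most $\Delta\ge1$. Put $\mu=C\Delta^2\ln(2\Delta/\delta)/\ep^2$. If $\gamma\le1/2$ and $N\gamma\ge\mu$, then adding independent $\Bin(N,\gamma)$ noise to the coordinates of $f$ is $(\ep,\delta)$-DP.
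\end{fact}

We always use this fact with
\begin{equation}\label{eq:params}
\ell=\lceil 2\mu/n\rceil,\qquad N=n\ell,\qquad \gamma=\mu/N,
\end{equation}
so that each user flips $\ell$ coins per coordinate. Given $Q$ sums of at most $a$ distinct noise terms each, Bernstein's inequality shows that with probability at least $3/4$ all of them are within
\begin{equation}\label{eq:bern}
O\big(\sqrt{a\mu\log(2Q)}+\log(2Q)\big)
\end{equation}
of their means.

\subsection{Blanket Protocols}

\begin{defn}[Blanket protocol]
A \emph{blanket protocol} consists of a randomized map $R:\MX\to\MY$, a random tuple $(W_1,\dots,W_m)\in\MY^m$ called the \emph{blanket}, and an analyzer. User $i$ sends $R(x_i)$ and a fresh sample of the blanket, independent of everything else. The analyzer receives the \emph{view}, which is the multiset of all $n(m+1)$ messages. The protocol is $(\ep,\delta)$-DP if the view is. The blanket is \emph{independent} if $W_1,\dots,W_m$ are mutually independent. It is \emph{paired} if $(W_1,W_2),(W_3,W_4),\dots$ are mutually independent.
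\end{defn}

The definition covers messages that are sent only with some probability. Represent silence by a symbol $\bot$; the number of copies of $\bot$ is determined by the rest of the view.

Our protocols use private coins. Our lower bounds also hold with public coins, where, as in~\cite{GGKPV}, privacy is required for each value of the public string. Indeed, the proofs bound success probabilities on input distributions that do not depend on the protocol, and these bounds can be averaged over the string.

\subsection{Counting Queries}

Let $\MQ$ be a nonempty family of functions $q:\MX\to\{0,1\}$. A protocol has \emph{error $\alpha$} for $\MQ$ if, on every dataset, with probability at least $3/4$ it estimates all the counts $\sum_i q(x_i)$ to within $\alpha$. For $|\MX|=B$, define
\[
\kappa(\MQ)=\min_{(v_1,\dots,v_B)}\ \max_{q\in\MQ}\ \big|\{j<B: q(v_j)\ne q(v_{j+1})\}\big|,
\]
where the minimum is over orderings of $\MX$. For a distribution $\rho$ on $\MQ$, let $d_\rho(x,x')=\p_{q\sim\rho}[q(x)\ne q(x')]$.

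\section{Lower Bounds for Independent Blankets}\label{sec:lb}

This section proves the following two theorems.

\begin{theorem}[Lower bound for counting queries]\label{thm:count-lb}
Let $\ep\le1$ and $\delta\le1/16$, and let $\MQ$ be a family of counting queries on a domain of size $B\le n$. If an $(\ep,\delta)$-DP protocol with an independent blanket has error $\alpha$ for $\MQ$, then
\[
\alpha\ \ge\ \frac1{120}\sqrt{\frac{\kappa(\MQ)}{\log(B|\MQ|)}}.
\]
\end{theorem}

\begin{theorem}[Lower bound for selection]\label{thm:sel}
Let $\ep\le1$ and $\delta\le1/B$. If an $(\ep,\delta)$-DP protocol with an independent blanket solves selection among $B$ candidates with probability at least $4/5$ on every dataset, then $n=\Omega(B/\log B)$.
\end{theorem}

\subsection{Preliminaries for Lower Bounds}

A real polynomial is \emph{stable} if it is identically zero, or if it is nonzero whenever all its variables have positive imaginary part. We use the following standard properties; see~\cite{Wag11} for the first two and~\cite{BBL09} for the third.

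\begin{fact}\label{fact:stable}
\begin{enumerate}
\item[(i)] If $g$ is stable and $a_u\ge0$ for all $u$, then $\sum_u a_u\,\partial g/\partial y_u$ is stable.
\item[(ii)] Stability is preserved when each variable is replaced by an expression $b+ay$, where $b\in\mathbb R$, $a\ge0$, and $y$ is a variable. The new variables need not be distinct.
\item[(iii)] If $S$ is a random set and $\E\prod_{u\in S}y_u$ is stable, then $\p[u,v\in S]\le\p[u\in S]\,\p[v\in S]$ for all $u\ne v$.
\end{enumerate}
\end{fact}

The next two facts are also standard, and we include their short proofs.

\begin{fact}[Anti-concentration]\label{fact:anti}
A sum of independent Bernoulli variables with total variance $\sigma^2>0$ takes each value with probability at most $1/\sigma$.
\end{fact}
\begin{proof}
On $[-\pi,\pi]$ its characteristic function has modulus at most $e^{-\sigma^2(1-\cos\theta)}\le e^{-2\sigma^2\theta^2/\pi^2}$. By Fourier inversion, each probability is at most $\sqrt{\pi/8}/\sigma$.
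\end{proof}

For $x\in\{0,1\}^B$, let $\chi(x)\in\{-1,1\}^B$ have coordinates $2x_j-1$.

\begin{fact}[Level-1 inequality with an exceptional part]\label{fact:level1}
Let $\pi$ be a distribution on $\{0,1\}^B$, let $K>0$, and let $\zeta=\sum_x[\pi(x)-K2^{-B}]_+$. Then $\|\E_\pi\chi\|^2\le4\ln(K+1)+2B\zeta$.
\end{fact}
\begin{proof}
Let $\pi'(x)=\min(\pi(x),K2^{-B})+\zeta2^{-B}$. This is a distribution with $\pi'\le(K+1)2^{-B}$. Its mean $y=\E_{\pi'}\chi$ satisfies
\[
\|y\|^2=\E_{\pi'}\langle y,\chi\rangle\le\ln\E_{\pi'}e^{\langle y,\chi\rangle}\le\ln(K+1)+\|y\|^2/2,
\]
so $\|y\|^2\le2\ln(K+1)$. The uniform part of $\pi'$ has mean zero, so $\|\E_\pi\chi-y\|\le\zeta\sqrt B$. The claim follows because $\zeta\le1$.
\end{proof}

\subsection{Structure of the Posterior}\label{sec:post}

Fix a randomizer $R$ and a distribution $U$ on $\MX$. Let $X_1,X_2,\dots$ be i.i.d.\ samples from $U$, and let $Z_i=R(X_i)$. Let $W_1,\dots,W_L$ be mutually independent messages, independent of all $(X_i,Z_i)$; we call them the \emph{background}. Define
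\[
V_t=\{W_1,\dots,W_L,Z_1,\dots,Z_t\},\qquad c_t(x)=|\{i\le t:X_i=x\}|,\qquad \nu_t(x)=\E[c_t(x)\mid V_t],
\]
where $V_t$ is a multiset. Write $r(z)=\p[Z_1=z]$. Let $\theta_z$ be the law of $X_1$ given $Z_1=z$, chosen arbitrarily if $r(z)=0$.

\begin{lemma}[The posterior is stable]\label{lem:post}
Fix a value of $V_t$ of positive probability, and list it in any order as $z_1,\dots,z_{L+t}$. Let $S$ be a random $t$-subset of $[L+t]$ with probability proportional to
\begin{equation}\label{eq:w}
w(S)=\prod_{u\in S}r(z_u)\cdot\sum_{\sigma}\ \prod_{l=1}^L\p[W_l=z_{\sigma(l)}],
\end{equation}
where $\sigma$ ranges over bijections from $[L]$ to $[L+t]\setminus S$. Let $\xi_u\sim\theta_{z_u}$ be independent of one another and of $S$. Given this value of $V_t$, the multiset $\{X_1,\dots,X_t\}$ has the law of $\{\xi_u:u\in S\}$. Moreover, $\E\prod_{u\in S}y_u$ is stable.
\end{lemma}
\begin{proof}
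Put the messages in a uniformly random order. Given $V_t$, the resulting sequence is independent of the inputs, so we may condition on its being $z_1,\dots,z_{L+t}$. Let $S$ be the set of positions of the data messages. By Bayes' rule, the probability of a given assignment of senders to positions, with given inputs $(x_u)_{u\in S}$ behind the data messages, is proportional to
\[
\prod_{u\in S}r(z_u)\theta_{z_u}(x_u)\cdot\prod_{l}\p[W_l=z_{\sigma(l)}].
\]
Summing over $\sigma$ and over the $t!$ ways to assign users to $S$ gives the first claim.

For the second, apply the $L$ operators $\sum_u\p[W_l=z_u]\,\partial/\partial y_u$ to the stable polynomial $\prod_u y_u$. Then replace each $y_u$ by $r(z_u)y_u$. The result is $\sum_S w(S)\prod_{u\in S}y_u$, and it is stable by Fact~\ref{fact:stable}.
\end{proof}

\begin{lemma}[Negative dependence]\label{lem:neg}
Almost surely, the following hold.
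\begin{enumerate}
\item[(a)] $\Cov(c_t(x),c_t(x')\mid V_t)\le0$ for all $x\ne x'$.
\item[(b)] For each $q:\MX\to\{0,1\}$, the law of $\sum_{i\le t}q(X_i)$ given $V_t$ is that of a sum of independent Bernoulli variables.
\item[(c)] $\nu_{t+1}(x)\ge\nu_t(x)$ for all $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the representation in Lemma~\ref{lem:post}.

(a) We have $c_t(x)=\sum_u I_{u,x}$, where $I_{u,x}$ indicates that $u\in S$ and $\xi_u=x$. For $u\ne v$, Fact~\ref{fact:stable}(iii) gives
\[
\Cov(I_{u,x},I_{v,x'})=\theta_{z_u}(x)\,\theta_{z_v}(x')\,\big(\p[u,v\in S]-\p[u\in S]\,\p[v\in S]\big)\le0.
\]
For $u=v$ the covariance is nonpositive because $I_{u,x}I_{u,x'}=0$.

(b) Let $p_u=\p[q(\xi_u)=1]$. The probability generating function of the count is obtained from $\E\prod_{u\in S}y_u$ by substituting $y_u=1-p_u+p_uy$. It is a nonzero real stable polynomial in one variable, so its roots are real. They are nonpositive because its coefficients are nonnegative. It therefore factors into generating functions of Bernoulli variables.

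(c) List $V_{t+1}$ as $z_1,\dots,z_{L+t},z_*$, where the first $L+t$ entries list $V_t$ and $z_*$ is the value of $Z_{t+1}$. Almost surely $r(z_*)>0$. Let $S'$ and $w'$ be the random set and weights that Lemma~\ref{lem:post} assigns to this longer list. By~\eqref{eq:w}, $w'(T\cup\{*\})=r(z_*)w(T)$ for every $t$-subset $T$ of $[L+t]$. Hence the event $*\in S'$ has positive probability, and conditioned on it, $S'\setminus\{*\}$ has the law of $S$. By Fact~\ref{fact:stable}(iii), every $u\in[L+t]$ satisfies
\[
\p[u\in S]=\p[u\in S'\mid *\in S']\le\p[u\in S'].
\]
Now $\nu_t(x)=\sum_{u}\p[u\in S]\,\theta_{z_u}(x)$. The quantity $\nu_{t+1}(x)$ is the same sum with $S'$ in place of $S$, plus a nonnegative term for $*$.
\end{proof}

Privacy enters through the next lemma.

\begin{lemma}[Privacy flattens the posterior]\label{lem:flat}
Suppose that the law of $V_t$ given $X_1=x$ is $(\ep,\delta)$-DP as a function of $x$. If $K\ge e^\ep t$, then
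\[
\E\sum_x[\nu_t(x)-KU(x)]_+\le t\delta.
\]
\end{lemma}
\begin{proof}
Let $P_x$ be this conditional law, and let $\bar P=\sum_xU(x)P_x$. Averaging the privacy inequality gives $P_x(A)\le e^\ep\bar P(A)+\delta$ for all $A$, that is, $\sum_v[P_x(v)-e^\ep\bar P(v)]_+\le\delta$. By symmetry among the $t$ users, $\nu_t(x)=tU(x)P_x(V_t)/\bar P(V_t)$. The expectation is thus at most $t\sum_xU(x)\sum_v[P_x(v)-e^\ep\bar P(v)]_+\le t\delta$.
\end{proof}

\subsection{Lower Bound for Counting Queries}

We first bound the error in terms of a well-separated set of inputs. The domain may have any size here.

\begin{lemma}[Packing bound]\label{lem:pack}
Let $\ep\le1$ and $\delta\le1/16$. Let $P\subseteq\MX$ with $2\le|P|\le n$, and let $\rho$ be a distribution on $\MQ$ such that $d_\rho(x,x')\ge\lambda/|P|>0$ for all distinct $x,x'\in P$. Then every $(\ep,\delta)$-DP protocol with an independent blanket has error $\alpha\ge\sqrt\lambda/80$ for $\MQ$.
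\end{lemma}
\begin{proof}
Some query is not constant, so its count differs by one on some pair of neighboring datasets. If $\alpha<1/2$, privacy would give $3/4\le e/4+1/16$, which is false. So $\alpha\ge1/2$, and we may assume $\lambda\ge6$. Then $p:=|P|\ge\lambda\ge6$, and $t:=\lfloor p/6\rfloor\ge p/12$.

Let $U$ be uniform on $P$. Give the first $t$ users i.i.d.\ inputs from $U$, and give the other users a fixed input. Take as background all blanket messages together with the data messages of those other users. These are mutually independent, and $V_t$ is the view. Lemma~\ref{lem:flat} applies with $K=p/2\ge3t$. By Markov's inequality, with probability at least $3/4$ the view satisfies
\begin{equation}\label{eq:good}
\sum_{x\in P}[\nu_t(x)-1/2]_+\le t/4.
\end{equation}
Condition on such a view.

An integer-valued variable with mean $\nu\ge0$ has variance at least $[\nu(1-\nu)]_+$. Checking the ranges $\nu\le1/2$, $1/2<\nu\le1$ and $\nu>1$ shows that this is at least $\nu/2-[\nu-1/2]_+$. Since $\sum_x\nu_t(x)=t$, inequality~\eqref{eq:good} gives
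\[
\sum_{x\in P}\Var c_t(x)\ge t/4.
\]
For distinct $x,x'\in P$, put $\omega_{xx'}=-\Cov(c_t(x),c_t(x'))$. This is nonnegative by Lemma~\ref{lem:neg}(a). Because $\sum_xc_t(x)$ is constant,
\[
\Var c_t(x)=\sum_{x'\ne x}\omega_{xx'},\qquad
\Var\sum_{i\le t}q(X_i)=\frac12\sum_x\sum_{x'\ne x}\omega_{xx'}\,\mathbf 1[q(x)\ne q(x')].
\]
Averaging the second identity over $q\sim\rho$ yields
\[
\E_{q\sim\rho}\Var\sum_{i\le t}q(X_i)\ \ge\ \frac{\lambda}{2p}\sum_x\Var c_t(x)\ \ge\ \frac{\lambda t}{8p}\ \ge\ \frac\lambda{96}.
\]
So some query has a count whose posterior standard deviation is at least $\sqrt\lambda/10$. Given the view, the analyzer's estimate is independent of this count. By Lemma~\ref{lem:neg}(b) and Fact~\ref{fact:anti}, it is within $\alpha$ of the count with probability at most $10(2\alpha+1)/\sqrt\lambda$.

Removing the conditioning, we get $3/4\le1/4+10(2\alpha+1)/\sqrt\lambda$. Since $2\alpha+1\le4\alpha$, the lemma follows.
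\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count-lb}]
We may assume that some query is not constant. Let $\lambda$ be the maximum of $|P|\cdot\min_{x\ne x'\in P}d_\rho(x,x')$ over all $\rho$ and all $P\subseteq\MX$ with $|P|\ge2$. Then $\lambda\ge2$, and $\alpha\ge\sqrt\lambda/80$ by Lemma~\ref{lem:pack}. It suffices to show that $\kappa(\MQ)\le2\lambda\log(B|\MQ|)$, for which we follow~\cite{Wel88,CW89}.

Start with $P=\MX$ and give each query weight one. While $|P|\ge2$, let $\rho$ be proportional to the weights and choose distinct $x,x'\in P$ with $d_\rho(x,x')\le\lambda/|P|$. Record the edge $xx'$, double the weight of each query that separates $x$ from $x'$, and delete $x$ from $P$. The recorded edges form a spanning tree. The final total weight is at most
\[
|\MQ|\prod_{p=2}^B(1+\lambda/p)\le|\MQ|B^\lambda,
\]
so each query cuts at most $\log|\MQ|+\lambda\log B$ tree edges. A depth-first walk uses each edge twice. Ordering the points by first visit therefore gives a path with at most twice this many crossings.
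\end{proof}

\begin{corollary}\label{cor:apps}
Let $\ep\le1$ and $\delta\le1/16$, and consider $(\ep,\delta)$-DP protocols with an independent blanket.
\begin{enumerate}
\item[(i)] Counting points in boxes of $[B_0]^d$ has error at least $\frac1{80}\sqrt{b^{d-1}/d}$, where $b=\min(B_0,\lfloor n^{1/d}\rfloor)$, provided $b\ge2$.
\item[(ii)] If each user holds two distinct elements of $[B]$, frequency estimation has error at least $\frac1{80}\sqrt b$, where $b=\min(\lfloor B/2\rfloor,\lfloor\sqrt n\rfloor)$, provided $b\ge2$.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Lemma~\ref{lem:pack}. For (i), take $P=[b]^d$, and let $\rho$ choose the box $\{x:x_a\le j\}$ for a uniform $(a,j)\in[d]\times[b]$. Distinct points are at distance at least $1/(db)$. For (ii), let $P$ consist of the $b^2$ sets $\{i,b+j\}$ with $i,j\in[b]$, and let $\rho$ be uniform on the frequency queries for $[2b]$. Distinct sets are at distance at least $1/b$.
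\end{proof}

\subsection{Lower Bound for Selection}

Let $U$ be uniform on $\{0,1\}^B$, and let the background consist of the blankets of all $n$ users. Then $V_n$ is the view on a uniform dataset, and $V_t$ is defined for every $t\ge0$. For $t\ge1$ put
\[
M_t=\E[\chi(X_1)\mid V_t]=\frac1t\sum_x\nu_t(x)\chi(x),\qquad a_t=\E\|M_t\|^2.
\]
Since $X_1\to V_t\to V_{t+1}$ is a Markov chain, $M_{t+1}=\E[M_t\mid V_{t+1}]$. Consequently
\begin{equation}\label{eq:mart}
\E\langle M_t,M_{t+1}\rangle=a_{t+1}\le a_t.
\end{equation}
Let $s=\lceil n/2\rceil$. The following lemma is the main step.

\begin{lemma}[Little is learned about one user]\label{lem:as}
If $\ep\le1$, $\delta\le1/B$, and the protocol is $(\ep,\delta)$-DP with an independent blanket, then $a_s=O(\log(nB)/n)$.
\end{lemma}

We first deduce the theorem from it. The next lemma uses neither privacy nor independence of the blanket.

\begin{lemma}[Hybrid argument]\label{lem:hybrid}
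There is an absolute constant $C_0$ such that the following holds. If $n\ge C_0\ln B$ and a blanket protocol solves selection with probability at least $4/5$, then $a_s\ge B/n^2$.
\end{lemma}
\begin{proof}
Let $J$ be uniform in $[B]$. In experiment $H_t$, the first $t$ users have uniform inputs, and the others have uniform inputs conditioned on $x_J=1$. In $H_n$ the output equals $J$ with probability $1/B\le1/2$.

In $H_s$, coordinate $J$ has expected sum at least $(3n-1)/4$, and every other coordinate has expected sum $n/2$. For large $C_0$, Hoeffding's inequality shows that with probability at least $19/20$ all sums are within $n/20$ of their means. In that event $J$ is the only valid answer. So in $H_s$ the output equals $J$ with probability at least $3/4$.

Now fix $s<t\le n$ and $J=j$. In $H_{t-1}$ and $H_t$, the view arises in the same way from the multiset of all blanket messages and the first $t$ data messages. In $H_t$ this multiset has the law of $V_t$. In $H_{t-1}$ its density with respect to that law is $\E[1+\chi_j(X_t)\mid V_t]=1+M_{t,j}$. The two views are therefore $\frac12\E|M_{t,j}|$-close. By Cauchy--Schwarz and~\eqref{eq:mart}, the average of this distance over $j$ is at most $\frac12\sqrt{a_s/B}$. There are at most $n/2$ steps, so $\frac14\le\frac n4\sqrt{a_s/B}$.
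\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sel}]
If $n\ge C_0\ln B$, Lemmas~\ref{lem:as} and~\ref{lem:hybrid} give $n\log(nB)=\Omega(B)$, and hence $n=\Omega(B/\log B)$.

Otherwise let $B'=\lfloor e^{n/C_0}\rfloor\le B$. Fixing all but $B'$ coordinates to zero gives a protocol for $B'$ candidates. Either $B'=1$, or the first case gives $n\log(nB')=\Omega(B')$. In both cases $n$ is bounded by an absolute constant. Compare the all-zero dataset with the one in which every user holds the $j$th unit vector. Group privacy gives $4/5\le e^n(\p[\text{output $j$ on the all-zero dataset}]+n\delta)$. Averaging over $j$ gives $4/5\le e^n(n+1)/B$. So $B$ is bounded as well, and the claim is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:as}]
Let $\pi_t=\nu_t-\nu_{t-1}$, where $\nu_0=0$. This has total mass one, and it is nonnegative by Lemma~\ref{lem:neg}(c). So it is a random probability distribution on the cube. Let $Y_t=\E_{\pi_t}\chi$. For $t\ge1$ we have $Y_{t+1}=(t+1)M_{t+1}-tM_t$, and~\eqref{eq:mart} gives
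\[
\E\|Y_{t+1}\|^2=t^2(a_t-a_{t+1})+a_{t+1}\ \ge\ t^2(a_t-a_{t+1}).
\]
Let $T=nB$. Since $TM_T$ is a conditional expectation of $\sum_{i\le T}\chi(X_i)$, we have $a_T\le B/T=1/n$. Telescoping, and using $t-1\ge t/2$, we obtain
\begin{equation}\label{eq:tele}
a_s\le\frac1n+4\sum_{t=s+1}^T\frac{\E\|Y_t\|^2}{t^2}.
\end{equation}

Put $K=eT$ and $\zeta_t=\sum_x[\pi_t(x)-KU(x)]_+$. Nonnegative numbers satisfy $\sum_t[b_t-k]_+\le[\sum_tb_t-k]_+$, so for every $\tau$,
\[
\sum_{t\le\tau}\zeta_t\le\sum_x[\nu_\tau(x)-KU(x)]_+.
\]
For $n\le\tau\le T$, the multiset $V_\tau$ is obtained from the view $V_n$ by adding independent messages. Lemma~\ref{lem:flat} therefore bounds the expectation of the right-hand side by $\tau\delta\le\tau/B$. By Fact~\ref{fact:level1},
\begin{equation}\label{eq:partial}
\sum_{t\le\tau}\E\|Y_t\|^2\le\tau\Lambda\quad\text{for all }n\le\tau\le T,\qquad\text{where }\Lambda=4\ln(K+1)+2.
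\end{equation}
Split the sum in~\eqref{eq:tele} into the blocks $2^{i-1}n<t\le2^in$ for $i\ge0$. By~\eqref{eq:partial} with $\tau=\min(2^in,T)$, block $i$ contributes at most $4\Lambda/(2^in)$ to the sum. Hence $a_s\le(1+32\Lambda)/n$.
\end{proof}

For comparison, we record what the domination method of~\cite{CGKM21} gives without independence.

\begin{proposition}[Arbitrary blankets of bounded size]\label{prop:size}
Let $\ep\le1$, $\delta\le1/B$ and $n\ge C_0\ln B$. If an $(\ep,\delta)$-DP protocol with any blanket of $m$ messages solves selection with probability at least $4/5$, then $n\log(nB(m+1))=\Omega(B)$.
\end{proposition}
\begin{proof}
Let $h(z)$ be the expected multiplicity of $z$ in the view on the all-zero dataset, so that $\sum_zh(z)=n(m+1)$. Apply privacy to the event that the view meets a set $A\subseteq\MY$. This gives $\p[R(x)\in A]\le e\sum_{z\in A}h(z)+\delta$ for all $x$ and $A$. Put $K=en(m+1)B$. The messages $z$ with $Kr(z)<e\,h(z)$ have total probability at most $1/B$ under $r$. Treating them separately from the others,
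\[
\E\sum_x[\theta_{Z_1}(x)-KU(x)]_+=\sum_xU(x)\sum_z\big[\p[R(x)=z]-Kr(z)\big]_+\le\frac1B+\delta.
\]
By Fact~\ref{fact:level1}, the independent mean-zero vectors $\E[\chi(X_i)\mid Z_i]$ have expected squared length at most $4\ln(K+1)+4$. The vector $sM_s$ is a conditional expectation of the sum of $s$ of them, so $a_s=O(\log K/n)$. Now apply Lemma~\ref{lem:hybrid}.
\end{proof}

\section{Independent-Blanket Protocol for Counting Queries}\label{sec:tree}

\begin{theorem}[Upper bound for counting queries]\label{thm:count-ub}
Let $\ep,\delta\in(0,1]$, and let $\MQ$ be a family of counting queries on $[B]$. Put $h=\lceil\log B\rceil$. For every $n$ there is an $(\ep,\delta)$-DP protocol with an independent blanket whose error for $\MQ$ is
\[
O\left(\frac{\sqrt{(\kappa(\MQ)+1)\,h^3\log(4h/\delta)\log(2|\MQ|)}}{\ep}+\log(2|\MQ|)\right).
\]
Each user sends $O\big(B\,(1+h^2\log(4h/\delta)/(\ep^2n))\big)$ messages of $O(\log B)$ bits.
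\end{theorem}

\paragraph{Protocol.}
Place the domain, in an order attaining $\kappa(\MQ)$, on the first $B$ leaves of a complete binary tree of depth $h$. Messages are nodes of the tree, and a user's data message is her leaf. Choose $\mu,\ell,\gamma$ as in Fact~\ref{fact:bin} and~\eqref{eq:params}, with $\Delta=2h$. For each non-root node $v$, the blanket contains $\ell$ independent messages \emph{of type $v$}. Each equals $v$ with probability $\gamma$ and the parent of $v$ otherwise. The type is not part of the message.

\begin{proof}[Proof of Theorem~\ref{thm:count-ub}]
For a non-root node $v$, let $f_v$ be the number of inputs in its subtree. Let $C_v$ be the number of messages in its subtree, minus $n\ell$ times the number of proper descendants of $v$. A message whose type is a proper descendant of $v$ always lies in this subtree. One of type $v$ does so with probability $\gamma$, and other blanket messages never do. Hence
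\[
C_v=f_v+\Bin(n\ell,\gamma),
\]
with independent noise for different $v$.

The total number of messages is fixed, so the values $C_v$ determine all subtree counts and therefore the whole view. Changing one input changes at most $2h$ of the $f_v$, each by one. Privacy follows from Fact~\ref{fact:bin}.

The support of a query consists of at most $\kappa(\MQ)+1$ runs of consecutive leaves. Each run is a disjoint union of the leaf sets of at most $2h$ non-root nodes. The analyzer adds $C_v-\mu$ over these nodes, and the error bound is~\eqref{eq:bern} with $a=2h(\kappa(\MQ)+1)$.
\end{proof}

\section{Paired-Blanket Protocols}\label{sec:pair}

We now show that independence cannot be dropped from either lower bound.

\begin{theorem}[Counting with a paired blanket]\label{thm:pair-count}
Let $\ep,\delta\in(0,1]$. Let $\MD$ be a family of subsets of $\MX$ such that each point lies in at most $k$ of them, where $1\le k\le|\MD|$. Suppose that the support of each $q\in\MQ$ is a disjoint union of at most $a$ members of $\MD$. Then there is an $(\ep,\delta)$-DP protocol with a paired blanket whose error for $\MQ$ is
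\[
O\left(\frac k\ep\sqrt{a\log(4k/\delta)\log(2|\MQ|)}+\log(2|\MQ|)\right).
\]
Its communication is polynomial in $n$, $|\MX|$, $|\MD|$, $1/\ep$ and $1/\delta$.
\end{theorem}

For range counting in fixed dimension $d$, take $\MD$ to be the dyadic boxes, so that $k,a=O(\log^dB)$. For frequency estimation with two items per user, take $\MD$ to be the supports of the queries, so that $k=2$ and $a=1$.

\begin{theorem}[Simulating the central model]\label{thm:pair-all}
Let $\MM:\MX^n\to\MO$ be an $(\ep,\delta)$-DP mechanism with finite range whose output distribution does not depend on the order of its inputs. For every $\eta>0$ there is an $(\ep,\delta+\eta)$-DP protocol with a paired blanket whose output on every dataset $X$ is $\eta$-close to $\MM(X)$.
\end{theorem}

Applied to the exponential mechanism~\cite{MT07}, this solves selection with $O(\log(B)/\ep)$ users for any $\delta>0$.

\subsection{Hiding Everything but the Sum}

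Let the message set $\MY$ be a finite subset of an abelian group $G$. We identify multisets of messages with their histograms in $\Z^\MY$, and write $\mathbf e_y$ for the unit vectors. A \emph{swap} is a quadruple $(a,b,c,d)\in\MY^4$ with $a+b=c+d$. Its \emph{vector} is $\mathbf e_c+\mathbf e_d-\mathbf e_a-\mathbf e_b$. Its \emph{noise pair} equals $(a,b)$ or $(c,d)$, each with probability $1/2$. A noise pair has a fixed sum in $G$, so the analyzer can always recover the sum of the remaining messages.

\begin{lemma}[Swap noise]\label{lem:swap}
Let $\Sigma$ be a set of swaps, and let $H$ be the histogram of $N$ independent noise pairs for each swap in $\Sigma$. If $u,u'\in\Z^\MY$ and $u'-u$ is a sum of at most $j$ vectors of swaps in $\Sigma$, then $u+H$ and $u'+H$ are $(j/\sqrt N)$-close.
\end{lemma}
\begin{proof}
Up to a fixed vector, $H$ is a linear combination of the swap vectors with independent $\Bin(N,1/2)$ coefficients. By unimodality, the distance between this binomial distribution and its shift by one equals its largest point mass, which is at most $1/\sqrt N$. Apply the triangle inequality.
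\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair-count}]
Let $G=\Z^\MD$, with standard basis $(g_D)_{D\in\MD}$. For an input $x$, list the members of $\MD$ containing it as $D_1,\dots,D_j$, and put $y_{x,i}=g_{D_1}+\dots+g_{D_i}$. The data message is the single symbol $y_{x,j}$. Let $\MY$ consist of $0$, all $g_D$, and all $y_{x,i}$.

Choose $\mu,\ell,\gamma$ as in Fact~\ref{fact:bin} and~\eqref{eq:params}, with $\Delta=2k$ and with $\delta/2$ in place of $\delta$. The blanket has two parts.
\begin{itemize}
\item For each $D\in\MD$, it has $\ell$ independent messages that equal $g_D$ with probability $\gamma$ and $0$ otherwise. Each is paired with a constant message $0$.
\item For each swap $(y_{x,i},\,0,\,y_{x,i-1},\,g_{D_i})$ with $i\ge2$, it has enough noise pairs that the users together send $N\ge(8nk/\delta)^2$ of them.
\end{itemize}

Let $u$ be the histogram of the data messages and the first part of the blankets, and let $F\in G$ be the sum of these messages. Then $F_D$ is the number of inputs in $D$ plus independent $\Bin(n\ell,\gamma)$ noise. So $F$ is $(\ep,\delta/2)$-DP. The analyzer recovers $F$, and the error bound follows from~\eqref{eq:bern}.

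Let $u'\in\Z^\MY$ have entry $F_D$ at each $g_D$ and entry zero at every other nonzero symbol. Choose its entry at $0$, possibly negative, so that $u'$ has the same total as $u$. This total is fixed, so $u'$ is a function of $F$. Adding the vectors of the swaps for $x$ replaces the symbol $y_{x,j}$ by $g_{D_1},\dots,g_{D_j}$, and otherwise changes only the entry at $0$. Hence $u'-u$ is a sum of at most $nk$ swap vectors. By Lemma~\ref{lem:swap}, applied conditionally on $u$, the view $u+H$ is $(\delta/8)$-close to $u'+H$. The latter is a post-processing of $F$. Since $\delta/2+(1+e)\delta/8\le\delta$, the protocol is $(\ep,\delta)$-DP.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair-all}}

We need an additive randomized encoding of $\MM$. Such encodings exist by~\cite{BEGI25}. The usual definition lets each party have its own encoder, whereas our users must share one, so we prove the version we need in Appendix~\ref{app:are}.

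\begin{lemma}[Additive encoding with a common encoder]\label{lem:are}
For $\MM$ as in Theorem~\ref{thm:pair-all} and every $\beta>0$, there are a finite abelian group $G$ and randomized maps $R:\MX\to G$, $\Sim:\MO\to G$ and $\Dec:G\to\MO$ with the following property. For every dataset $X$, the sum $F=\sum_iR(x_i)$ is $\beta$-close to $\Sim(\MM(X))$, and $\Dec(F)$ is $\beta$-close to $\MM(X)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:pair-all}]
Apply the lemma with $\beta=\eta/(2+2e^\ep)$. Take $\MY=G$, and let $R$ produce the data message. For all $a,b\in G$, the users together send $N\ge(n/\beta)^2$ noise pairs for the swap $(a,b,a+b,0)$. The analyzer recovers $F$ and outputs $\Dec(F)$.

The histogram of $\{F,0,\dots,0\}$ is obtained from that of the data messages by adding $n-1$ swap vectors. By Lemma~\ref{lem:swap}, the view is $\beta$-close to a post-processing of $F$. It is therefore $2\beta$-close to a post-processing of $\MM(X)$, and so it is $(\ep,\delta+\eta)$-DP.
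\end{proof}

\section{Conclusion and Open Problems}\label{sec:open}

With one data message per user, the value of further anonymous messages depends on how they are correlated. Independent noise answers counting queries exactly as well as a spanning path allows, up to logarithmic factors, and it does almost nothing for selection. Noise correlated in pairs can replace the curator.

Our lower bounds use the fact that there is only one data message. Several correlated data messages destroy the matching structure in Lemma~\ref{lem:post}. What replaces the crossing number when each user sends $k$ data messages and an independent blanket?

Theorem~\ref{thm:i1} assumes $B\le n$. For larger domains, the lower bound applies to every subset of $n$ points, but we do not have a matching protocol. For selection, a factor of $\log B$ remains between Theorem~\ref{thm:sel} and the single-message lower bound.

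Finally, the protocol of Section~\ref{sec:tree} sends at least $B$ messages per user. It would be useful to know which families of queries admit error $\tilde O(\sqrt\kappa)$ with an independent blanket of polylogarithmic size.

\appendix

\section{Proof of Lemma~\ref{lem:are}}\label{app:are}

We make no attempt at efficiency. The first step is an encoding that reveals only whether a sum is zero.

\begin{lemma}[Zero test]\label{lem:zero}
Let $Q\ge2$ be a power of two and let $\eta>0$. There are an integer $\ell$, a randomized map $E:\Z_Q\to\F_3^\ell$, a distribution $D_0$ on $\F_3^\ell$, and a set $A\subseteq\F_3^\ell$ such that:
\begin{enumerate}
\item[(i)] $\sum_{i=1}^nE(a_i)$ has law $D_0$ if $\sum_ia_i=0$, and is $\eta$-close to uniform otherwise;
\item[(ii)] $D_0(A)\ge1-\eta$ and $|A|\le\eta3^\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $0\le r\le1/2$, consider the distributions $p_{r,\theta}(y)=\frac13(1+2r\cos(\theta+2\pi y/3))$ on $\F_3$. Comparing Fourier coefficients shows that $p_{r,\theta}*p_{r',\theta'}=p_{rr',\theta+\theta'}$. Let a user holding $a_i$ draw a vector in $\F_3^L$ with i.i.d.\ coordinates from $p_{1/2,\,\pi/n+2\pi a_i/Q}$. The sum of the $n$ vectors has i.i.d.\ coordinates from $p_{r,\pi+\phi}$, where $r=2^{-n}$ and $\phi=2\pi\sum_ia_i/Q$.

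Let $\mathcal H(\phi)$ be the entropy of $p_{r,\pi+\phi}$ in nats. Use the expansion $(1-u)\ln(1-u)=-u+\sum_{k\ge2}\frac{u^k}{k(k-1)}$ at $u=2r\cos(\phi+2\pi y/3)$, and average over $y$. This gives
\[
\ln3-\mathcal H(\phi)=\sum_{k\ge2}\frac{r^k}{k(k-1)}\sum_{\substack{0\le j\le k\\ 3\,\mid\,k-2j}}\binom kj\cos\big((k-2j)\phi\big).
\]
Every term is largest at $\phi=0$, and the term for $k=3$ is a positive multiple of $\cos3\phi$. Since $3$ does not divide $Q$, the entropy is strictly smaller when $\sum_ia_i=0$ than for each of the other $Q-1$ values of the sum.

Choose $h$ such that $h\ln3$ lies strictly in this gap. Put $\ell=\lfloor hL\rfloor$ and let $L\to\infty$. By the asymptotic equipartition property, when $\sum_ia_i=0$ the sum of the vectors lies with probability $1-o(1)$ in a fixed set $A'$ of size $o(3^\ell)$. Otherwise it is $o(1)$-close to a distribution all of whose point masses are $o(3^{-\ell})$. In the latter case, by the leftover hash lemma, a uniformly random linear map $\Phi:\F_3^L\to\F_3^\ell$ sends it to within expected distance $o(1)$ of uniform. For large $L$, one $\Phi$ therefore works for all $Q-1$ nonzero sums. Let $E$ apply this $\Phi$ to the user's vector, and let $A=\Phi(A')$.
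\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:are}]
We first remove the randomness of $\MM$. Each user appends a uniform $\omega_i\in\Z_K$ to her input, obtaining $w_i=(x_i,\omega_i)\in\MW:=\MX\times\Z_K$. For large $K$, the seed $\sum_i\omega_i$ suffices to sample $\MM(X)$ to within distance $\beta/2$, by a rule that depends only on the multiset of inputs. It remains to encode an order-invariant deterministic function $f:\MW^n\to\MO$ with errors at most $\beta/2$.

Number the elements $v\in\MW^n$ by distinct integers $\#v$. For $o\in\MO$, a \emph{trial for $o$} goes as follows. User $i$ chooses a role $s_i\in\Z_n$ and a guess $v^i\in\MW^{\Z_n}$ of the whole dataset, uniformly subject to $v^i_{s_i}=w_i$. She forms the integer vector
\[
a_i=\Big(n\,\mathbf e_{s_i}-(1,\dots,1),\ \ \#v^i\cdot(\mathbf e_{s_i}-\mathbf e_{s_i+1}),\ \ \mathbf 1[f(v^i)\ne o]\Big)\in\Z^{n}\times\Z^n\times\Z.
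\]
The sum $\sum_ia_i$ vanishes exactly when the roles are distinct, all guesses equal one vector $v$, and $f(v)=o$. In that case $v$ is a rearrangement of $w=(w_1,\dots,w_n)$. For each assignment of distinct roles there is exactly one possible common guess. So the sum never vanishes if $o\ne f(w)$. If $o=f(w)$, it vanishes with probability
\[
p=\frac{n!}{(n|\MW|^{n-1})^n},
\]
which does not depend on $w$.

Let $b$ be a power of two that exceeds the absolute value of every coordinate of every possible sum. Map $c\in\Z^{2n+1}$ to $\sum_jc_jb^{j-1}$ modulo $Q=b^{2n+1}$. This map is additive, and among the possible sums only the zero vector goes to zero. User $i$ applies the encoder of Lemma~\ref{lem:zero}, with parameter $\eta\le1/2$, to the image of $a_i$.

The encoder $R$ concatenates $T$ independent trials for each $o\in\MO$, all using the same $w_i$. Let $\Sim(o)$ output independent blocks, with law $pD_0+(1-p)\,\mathrm{Unif}(\F_3^\ell)$ in the trials for $o$ and the uniform law in the others. Then $\sum_iR(w_i)$ is $(T|\MO|\eta)$-close to $\Sim(f(w))$.

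Let $\Dec$ return any $o$ one of whose blocks lies in $A$, and an arbitrary value if there is none. Then
\[
\p[\Dec(\Sim(o))\ne o]\le(1-p/2)^T+T|\MO|\eta.
\]
Choosing first $T$ large and then $\eta$ small completes the proof.
\end{proof}

\end{document}
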